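# A sharp recovery threshold for robust principal component analysis with an upper bound on the rank

Claude

*Autonomous unpublished manuscript*

**Abstract.** Sha, Shi, and Yan added an upper bound $p$ on the rank to the nuclear norm model for robust principal component analysis (RPCA) in order to make it cheaper to solve. We ask whether the bound also changes what the model can recover. It does, and we find the sharp threshold. Suppose that a fixed fraction $\rho<1$ of the entries of an incoherent $n\times n$ matrix of rank $r$ are corrupted, with random locations, random signs, and arbitrary magnitudes. Let $\gamma$ be the weight of the $\ell_1$-norm relative to the nuclear norm. For every $r<p=o(n)$, exact recovery changes to failure at $\gamma\sqrt{\rho n}=1$. The convex model already fails above $8/(3\pi)$, and above a value tending to $1/2$ as $\rho\to1$. Consequently, some matrices are recovered with the rank bound but not by the convex model with any weight. We also treat biased signs, missing entries, and dense noise.

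## 1. Introduction

The goal of RPCA is to find a matrix $L^\star\in\mathbb R^{m\times n}$ of small rank $r$ when some of its entries are grossly wrong and others may be missing. We take $m\le n$ and write the data as
$$D=\mathcal A(L^\star)+S^\star,$$
where $\mathcal A$ sets the missing entries to zero and $S^\star$ contains the outliers. The standard convex approach is principal component pursuit (PCP):
$$\underset{L}{\text{minimize}}\ \ \Phi(L):=\|L\|_*+\gamma\|D-\mathcal A(L)\|_1.\tag{1}$$
With $\gamma=1/\sqrt n$, it recovers incoherent matrices from a small fraction $\rho$ of randomly located outliers [2]. If the signs are also random, any $\rho<1$ is allowed, and the result in [4] uses a weight with $\gamma\sqrt{\rho n}\le0.128$. Errors and erasures are treated together in [3].

A second approach removes the nuclear norm and constrains the rank [13]. It is sensitive to the rank estimate. For the factorized $\ell_1$ loss, Gong, Lai, and Ma [6] showed that, under suitable assumptions, the true rank-$r$ factors are local minimizers when the rank is exact and strict saddle points when it is overestimated.

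Sha, Shi, and Yan [12] keep both the nuclear norm and a rank bound. Their models for noiseless and noisy data are
$$\underset{L}{\text{minimize}}\ \ \Phi(L),\quad\text{subject to }\operatorname{rank}(L)\le p,\tag{2}$$
$$\underset{L,S}{\text{minimize}}\ \ \tfrac12\|\mathcal A(L)+S-D\|_F^2+\mu\|L\|_*+\lambda\|S\|_1,\quad\text{subject to }\operatorname{rank}(L)\le p,\tag{3}$$
where $\lambda/\mu$ plays the role of $\gamma$. A factorized form of (2) appears in [1]. The experiments in [12] indicate that the error hardly depends on $p$ once $p\ge r$, but no recovery theorem is given.

Any guarantee for (1) is also a guarantee for (2). Our question is what happens beyond this: *for which weights does (2) recover $L^\star$, and can it succeed when (1) fails?* The closest results that we know concern the rank-restricted matrix LASSO, which has a squared loss and a restricted isometry assumption [10, 15]. The sharp condition in [15] covers all rank bounds at once, including the convex case. For RPCA, we show that the rank bound moves the threshold. Our contributions are as follows.

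- We prove that (2) recovers $L^\star$ for $\gamma$ up to $1/\sqrt{vn}$, simultaneously for all rank bounds up to a small multiple of $n$. The constant $v$ is explicit and equals $\rho$ for symmetric signs. We also prove that this threshold is sharp.
- We show that the threshold is strictly smaller when $p-r$ is proportional to $n$. We give matrices that (2) recovers and that (1) recovers for no weight.
- For symmetric signs, we show that the same threshold decides whether the error of (3) stays bounded as the outliers grow.

These results concern global minimizers. We do not claim that a particular algorithm finds them.

### 1.1. Notation

We write $\|\cdot\|$, $\|\cdot\|_F$, and $\|\cdot\|_*$ for the spectral, Frobenius, and nuclear norms. The norms $\|\cdot\|_1$ and $\|\cdot\|_\infty$, the absolute value $|\cdot|$, and the product $\odot$ are entrywise. Distances are measured in the Frobenius norm. The Gaussian width of a set is $w(\mathcal G)=\mathbb E\sup_{G\in\mathcal G}\langle\Gamma,G\rangle$, where $\Gamma$ has independent standard normal entries. The letter $C$ denotes an absolute constant that may change from line to line.

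The matrix $L^\star$ is deterministic, with compact singular value decomposition $U\Sigma V^\top$, and $1\le r\le p\le m\le n$. Define
$$\nu=\max_{i,j}\{\|U^\top e_i\|_2^2,\ \|V^\top e_j\|_2^2\},\qquad \mathcal P_\perp H=(I-UU^\top)H(I-VV^\top),\qquad \mathcal P_TH=H-\mathcal P_\perp H.$$
Then $\nu\ge1/n$ and
$$\|\mathcal P_T(e_ie_j^\top)\|_F^2\le2\nu.\tag{4}$$

### 1.2. Organization

Section 2 proves an inequality for random matrices and derives the recovery theorem from it. Section 3 establishes sharpness, compares the models, and treats noise. Section 4 discusses the remaining questions.

## 2. Exact recovery

We assume that the entries are labeled independently. Each one is *clean* with probability $\kappa>0$, an *outlier* with probability $\rho>0$, and *missing* otherwise. The label of an outlier includes its sign. Let $K$ be the $0$–$1$ indicator matrix of the clean entries, and let $E=\operatorname{sign}(S^\star)$. We assume that
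$$\beta_{ij}:=\mathbb E E_{ij}\quad\text{satisfies}\quad|\beta_{ij}|\le\beta<\kappa,\qquad\text{and we set}\quad v=\rho+\frac{\beta^2}{\kappa}.$$
The numbers $\rho,\kappa,\beta$ do not depend on $n$. The magnitudes of the outliers are arbitrary and may depend on all the labels.

Symmetric signs correspond to $\beta=0$ and $v=\rho$. If no entry is missing and $\rho<1/2$, any prescribed sign pattern is allowed, with $\beta=\rho$ and $v=\rho/(1-\rho)$.

We use the following known facts. In them, $Z\in\mathbb R^{m\times n}$ has independent centered entries with $|Z_{ij}|\le2$. The first four can be found in [14, Chapters 2–8].

**(F1)** We have $\mathbb P(|\langle Z,A\rangle|>u)\le2\exp(-u^2/(8\|A\|_F^2))$. For an absolute constant $C_0\ge1$, we also have $\mathbb E\|Z\|\le C_0\sqrt n$ and $\mathbb P(\|Z\|>C_0\sqrt n)\le2e^{-n}$.

**(F2)** (Talagrand's concentration inequality.) If $f$ is convex and $1$-Lipschitz, then $\mathbb P(f(Z)>\mathbb Ef(Z)+u)\le Ce^{-u^2/C}$.

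**(F3)** (Sudakov's inequality.) A bounded set $\mathcal G$ has a $\zeta$-net of cardinality at most $\exp(Cw(\mathcal G)^2/\zeta^2)$.

**(F4)** (Majorizing measures and generic chaining.) For a bounded set $\mathcal W$, there are sets $\mathcal W_\ell$ with $|\mathcal W_\ell|\le2^{2^\ell}$ and
$$\sup_{W\in\mathcal W}\sum_{\ell\ge0}2^{\ell/2}\operatorname{dist}(W,\mathcal W_\ell)\le Cw(\mathcal W).$$
In the other direction, if $\mathcal G$ is finite, $\mathcal T_0=\{0\}$, and $\log|\mathcal T_\ell|\le a2^\ell$ with $a\ge1$, then
$$\mathbb E\max_{G\in\mathcal G}\langle Z,G\rangle\le C\sqrt a\,\max_{G\in\mathcal G}\sum_{\ell\ge0}2^{\ell/2}\operatorname{dist}(G,\mathcal T_\ell).$$

**(F5)** (Column selection [7, Theorem 1.1].) If $Q$ is within distance $\zeta$ of a matrix of rank at most $t$, then the orthogonal projector $P$ onto the span of some set of at most $2t$ columns of $Q$ satisfies $\|Q-PQ\|_F^2\le2\zeta^2$.

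### 2.1. Random matrices on low-rank directions

If $Z$ is square with identically distributed entries of variance $v$, then $\|Z\|\approx2\sqrt{vn}$, whereas one row has length about $\sqrt{vn}$. We will show that the smaller number controls $Z$ on directions of low rank, up to a small multiple of the $\ell_1$-norm. The main step is to show that a direction contributes little once its largest rows and columns are removed.

Fix $b\ge1$, $\delta\in(0,1)$, a set $I$ of rows, and a set $J$ of columns. Let $\Pi$ be the operator that sets these rows and columns to zero. Call $H$ *admissible* if
$$\|\mathcal P_\perp H\|_*\le1,\qquad\operatorname{rank}(\mathcal P_\perp H)\le\delta n,\qquad\|H\|_1\le b\sqrt n,$$
and every row and column of $\Pi H$ has $\ell_1$-norm at most $b/\sqrt n$. Define
$$\mathcal G_{I,J}=\{\Pi\mathcal P_\perp H: H\text{ is admissible}\}.$$
Every matrix in this set has nuclear norm at most one and rank at most $\delta n$.

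We cover this set by recording a few rounded rows and columns. A related idea, describing a sparse low-rank matrix by sparse row and column bases, is used over finite fields in [5].

**Lemma 2.1.** *For every integer $1\le t\le n$ and every $W\in\mathbb R^{m\times n}$, there is a set $\mathcal N_t(W)$ with $\log|\mathcal N_t(W)|\le Cb^2t^{3/2}\sqrt n$ such that every admissible $H$ satisfies*
$$\operatorname{dist}(\Pi\mathcal P_\perp H,\mathcal N_t(W))\le6\left(t^{-1/2}+\|\Pi\mathcal P_TH-W\|_F\right).$$

*Proof.* Write $G=\Pi\mathcal P_\perp H$ and $\zeta=t^{-1/2}+\|\Pi\mathcal P_TH-W\|_F$. Let $\tau=1/(tb\sqrt n)$, and obtain $Q_0$ by rounding the entries of $\Pi H$ toward zero to multiples of $\tau$. Then
$$\|\Pi H-Q_0\|_F^2\le\tau\|H\|_1\le1/t.$$
Each row and column of $Q_0/\tau$ is an integer vector of $\ell_1$-norm at most $b^2t$. Set $Q=Q_0-W$, so that $\|Q-G\|_F\le\zeta$.

Since $\|G\|_*\le1$, its singular values satisfy $\sum_{i>t}\sigma_i(G)^2\le\sigma_t(G)\le1/t$. Hence $Q$ is within $2\zeta$ of a matrix of rank at most $t$. Apply (F5) to $Q$ and $Q^\top$. This gives projectors $P_1$ and $P_2$, onto spans of at most $2t$ columns and $2t$ rows of $Q$, with
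$$\|Q-P_1QP_2\|_F^2\le\|Q-P_1Q\|_F^2+\|Q-QP_2\|_F^2\le16\zeta^2.$$
The map $X\mapsto X-P_1XP_2$ is an orthogonal projection, so $\|G-P_1GP_2\|_F\le5\zeta$.

Next we count the pairs $(P_1,P_2)$. Because $W$ is fixed, a row or column of $Q$ is determined by its index and an integer vector of $\ell_1$-norm at most $s=\lceil b^2t\rceil$. The number of possibilities is at most
$$n\binom{2n+s}{s}\le(3en/t)^{3b^2t}.$$
Thus the logarithm of the number of pairs is at most $12b^2t^2\log(3en/t)\le Cb^2t^{3/2}\sqrt n$.

For a fixed pair, $P_1GP_2$ lies in the nuclear norm unit ball of a space of matrices with at most $2t$ rows and columns. This ball has Gaussian width at most $2\sqrt{2t}$. By (F3), it has a $t^{-1/2}$-net of cardinality at most $e^{Ct^2}$. Take $\mathcal N_t(W)$ to be the union of these nets. ∎

**Lemma 2.2.** *If $n\ge2$ and $\nu\log n\le\delta$, then*
$$\mathbb E\sup_{G\in\mathcal G_{I,J}}\langle Z,G\rangle\le Cb^2\delta^{1/6}\sqrt n.$$

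*Proof.* We may assume $\delta n\ge1$, since otherwise $\mathcal G_{I,J}=\{0\}$. By (4), the set $\mathcal W=\{\Pi\mathcal P_TH:\|H\|_1\le b\sqrt n\}$ is the convex hull of $2mn$ points of norm at most $b\sqrt{2\nu n}$. Therefore $w(\mathcal W)\le Cb\sqrt{\delta n}$. Choose the sets $\mathcal W_\ell$ as in (F4).

Let $\ell_*$ be the largest integer with $2^{\ell_*}\le\delta n^2$. For $0\le\ell\le\ell_*$, set $\mathcal T_\ell=\{0\}$ if $2^\ell<\sqrt n$. Otherwise, set
$$t_\ell=\lfloor(2^\ell/\sqrt n)^{2/3}\rfloor\in[1,n],\qquad\mathcal T_\ell=\bigcup_{W\in\mathcal W_\ell}\mathcal N_{t_\ell}(W).$$
In both cases $\log|\mathcal T_\ell|\le Cb^22^\ell$. For admissible $H$ and $G=\Pi\mathcal P_\perp H$, we have
$$\operatorname{dist}(G,\mathcal T_\ell)\le9n^{1/6}2^{-\ell/3}+6\operatorname{dist}(\Pi\mathcal P_TH,\mathcal W_\ell).$$
This follows from $\|G\|_F\le1$ in the first case and from Lemma 2.1 in the second. Summing gives
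$$\sum_{\ell=0}^{\ell_*}2^{\ell/2}\operatorname{dist}(G,\mathcal T_\ell)\le Cn^{1/6}(\delta n^2)^{1/6}+Cb\sqrt{\delta n}\le\Lambda:=Cb\delta^{1/6}\sqrt n.\tag{5}$$

In particular, $\operatorname{dist}(G,\mathcal T_{\ell_*})\le\omega:=\sqrt2\Lambda/(\sqrt\delta\,n)$. Hence $\mathcal G_{I,J}$ has a $2\omega$-net $\mathcal G'\subset\mathcal G_{I,J}$ with $|\mathcal G'|\le|\mathcal T_{\ell_*}|$. Set $\mathcal T_\ell=\mathcal G'$ for $\ell>\ell_*$. Then (F4) and (5) give
$$\mathbb E\max_{G'\in\mathcal G'}\langle Z,G'\rangle\le Cb\Lambda.$$

The rank bound controls what remains. If $G'\in\mathcal G'$ is closest to $G$, then $G-G'$ has rank at most $2\delta n$, so
$$\langle Z,G-G'\rangle\le\|Z\|\sqrt{2\delta n}\cdot2\omega=4\Lambda\|Z\|/\sqrt n.$$
Taking expectations and using (F1) completes the proof. ∎

We now put the removed rows and columns back. The splitting is in the spirit of the separation of compressible and incompressible vectors in [11].

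**Theorem 2.3.** *For every $\eta\in(0,1)$, there are $\delta>0$ and $n_0$ with the following property. Suppose that $n\ge n_0$, that $\nu\log n\le\delta$, and that the variances in each row and each column of $Z$ sum to at most $\sigma^2$. With probability at least $1-n^{-3}$, every $H$ with $\operatorname{rank}(\mathcal P_\perp H)\le\delta n$ satisfies*
$$\langle Z,H\rangle\le(\sigma+\eta\sqrt n)\|\mathcal P_\perp H\|_*+\eta\|H\|_1.\tag{6}$$

*Proof.* Let $a=2C_0/\eta$ and $b=a/\alpha$, where $\alpha\in(0,1)$ is chosen below. First fix $I$ and $J$ with $|I|,|J|\le\alpha n$.

The matrix $\mathbb E[Z_{I,:}Z_{I,:}^\top]$ is diagonal with entries at most $\sigma^2$. For a unit vector $x$, the quantity $\|Z_{I,:}^\top x\|_2^2$ is a sum of $n$ independent variables with subexponential norm at most $C$. By Bernstein's inequality, it differs from its mean by more than $\eta^2n/32$ with probability at most $2e^{-\eta^4n/C}$. A union bound over a $1/4$-net of size $9^{|I|}$ then bounds $\|Z_{I,:}\|^2$ by $\sigma^2+\eta^2n/16$. The same argument applies to $Z_{:,J}$. For $Z_{I,J}$, use (F1) and a pair of $1/4$-nets. Altogether,
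$$\max\{\|Z_{I,:}\|,\|Z_{:,J}\|\}\le\sigma+\tfrac\eta4\sqrt n,\qquad\|Z_{I,J}\|\le\tfrac\eta4\sqrt n,$$
except with probability $6\cdot81^{\alpha n}e^{-\eta^4n/C}$.

The matrix $Z-\Pi Z$ consists of the blocks $I\times J^c$, $I^c\times J$, and $I\times J$. The first two share no row or column, so the norm of their sum is the larger of their norms. Hence
$$\|Z-\Pi Z\|\le\sigma+\tfrac\eta2\sqrt n.\tag{7}$$
Also, $\sup_{G\in\mathcal G_{I,J}}\langle Z,G\rangle$ is a convex $1$-Lipschitz function of $Z$. Lemma 2.2 and (F2) give
$$\sup_{G\in\mathcal G_{I,J}}\langle Z,G\rangle\le\left(Cb^2\delta^{1/6}+\tfrac\eta4\right)\sqrt n,\tag{8}$$
except with probability $Ce^{-\eta^2n/C}$. This probability bound does not involve $b$ or $\delta$.

There are at most $(e/\alpha)^{2\alpha n}$ pairs $(I,J)$. Choose $\alpha$, depending only on $\eta$, so small that (7) and (8) hold for all pairs outside an event of exponentially small probability. Then choose $\delta$ so small that the right side of (8) is at most $\eta\sqrt n/2$. By (F1) and (4), after decreasing $\delta$ again, we may also assume
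$$\|Z\|\le C_0\sqrt n,\qquad\|\mathcal P_TZ\|_\infty\le\eta/2.$$
The total failure probability is at most $n^{-3}$ for large $n$.

Now take $H$ as in the statement and write $H'=\mathcal P_\perp H$. Since $\langle Z,\mathcal P_TH\rangle\le\frac\eta2\|H\|_1$, the case $H'=0$ is settled. Otherwise, scale so that $\|H'\|_*=1$. It remains to show that
$$\langle Z,H'\rangle\le\sigma+\eta\sqrt n+\tfrac\eta2\|H\|_1.$$
If $\|H\|_1\ge a\sqrt n$, this follows from $\|Z\|\le C_0\sqrt n$. If $\|H\|_1<a\sqrt n$, let $I$ and $J$ consist of the rows and columns of $H$ whose $\ell_1$-norm exceeds $b/\sqrt n$. Then $|I|,|J|\le\alpha n$ and $H$ is admissible. By (7) and (8),
$$\langle Z,H'\rangle=\langle Z-\Pi Z,H'\rangle+\langle Z,\Pi H'\rangle\le\sigma+\eta\sqrt n.\qquad∎$$

### 2.2. Recovery analysis

We also need to know that the clean entries see a fixed part of the $\ell_1$-norm of a perturbation. A related estimate on the range of $\mathcal P_T$ is proved in [6].

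**Lemma 2.4.** *Let $C_1=8C_0$. There is $\delta>0$, depending only on $\kappa$, such that if $\nu\log n\le\delta$ and $n$ is large, then with probability at least $1-n^{-3}$,*
$$\|K\odot H\|_1\ge\tfrac\kappa2\|H\|_1-C_1\sqrt n\,\|\mathcal P_\perp H\|_*\quad\text{for all }H.$$

*Proof.* Let $\mathcal H=\{H:\frac\kappa2\|H\|_1+C_1\sqrt n\|\mathcal P_\perp H\|_*\le1\}$. By homogeneity, it suffices to show that
$$f:=\sup_{H\in\mathcal H}\sum_{i,j}(\kappa-K_{ij})|H_{ij}|\le1.$$
Let $R$ have independent uniform signs. Symmetrization and the contraction principle [14, Chapter 6], followed by (F1) and (4), give
$$\mathbb Ef\le2\,\mathbb E\sup_{H\in\mathcal H}\langle R,H\rangle\le\frac4\kappa\mathbb E\|\mathcal P_TR\|_\infty+\frac{2\,\mathbb E\|R\|}{C_1\sqrt n}\le\frac{C\sqrt\delta}\kappa+\frac14\le\frac12$$
for small $\delta$. On $\mathcal H$, we have $\|H\|_F\le\sqrt{2\nu}\|H\|_1+\|\mathcal P_\perp H\|_*\le3\sqrt\nu/\kappa$. Thus $f$ is a convex function of $K$ with Lipschitz constant $3\sqrt\nu/\kappa$. By (F2), $\mathbb P(f>1)\le Ce^{-\kappa^2/(C\nu)}$, which is at most $n^{-3}$ for small $\delta$ and large $n$. ∎

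We can now prove the main theorem.

**Theorem 2.5.** *Fix $\varepsilon\in(0,1)$. There are $\delta,c>0$ and $n_0$, depending only on $\rho,\kappa,\beta,\varepsilon$, with the following property. Suppose that $n\ge n_0$, $\nu\log n\le\delta$, and*
$$\frac{\|UV^\top\|_\infty}{(1-\varepsilon)(\kappa-\beta)}\le\gamma\le\frac{1-\varepsilon}{\sqrt{vn}}.\tag{9}$$
*With probability at least $1-n^{-2}$, for all magnitudes of the outliers and all $L$ with $\operatorname{rank}(L)\le\delta n$,*
$$\Phi(L)-\Phi(L^\star)\ge c\gamma\|L-L^\star\|_1.\tag{10}$$
*In particular, $L^\star$ is the unique solution of (2) for every $p$ with $r\le p\le\delta n$.*

*Proof.* Define
$$M=\frac{UV^\top}\gamma,\qquad B_{ij}=\frac{M_{ij}-\beta_{ij}}\kappa,\qquad Y=E+B\odot K,\qquad Z=Y-M.$$
The first inequality in (9) gives $\|M\|_\infty\le1$ and $\|B\|_\infty\le1-\eta_0$, where $\eta_0=\varepsilon(\kappa-\beta)/\kappa$. Also, $\mathbb EY=M$. Hence the entries of $Z$ are independent, centered, and bounded by two, with
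$$\mathbb EZ_{ij}^2\le\mathbb EY_{ij}^2=\rho+(M_{ij}-\beta_{ij})^2/\kappa.$$
Every row and column of $M$ has Euclidean norm at most $\sqrt\nu/\gamma$. By the triangle inequality, Theorem 2.3 applies with
$$\sigma=\sqrt{vn}+\gamma^{-1}\sqrt{\nu/\kappa}.$$

Choose $\eta_1\in(0,\eta_0]$ with $\eta_1C_1/\sqrt v\le\varepsilon/4$, and set $\eta=\min\{\eta_1\kappa/4,\varepsilon\sqrt v/4\}$. Take $\delta$ small enough for Theorem 2.3 and Lemma 2.4, and also so that $\sqrt{\nu/\kappa}\le\varepsilon/4$. We work on the intersection of the events in those two results.

Let $H=L-L^\star$. Then $\mathcal P_\perp H=\mathcal P_\perp L$ has rank at most $\delta n$. The subgradient inequalities for the two norms, used as in [2], give
$$\|L\|_*-\|L^\star\|_*\ge\gamma\langle M,H\rangle+\|\mathcal P_\perp H\|_*$$
and
$$\|D-\mathcal A(L)\|_1-\|S^\star\|_1\ge-\langle E,H\rangle+\|K\odot H\|_1\ge-\langle Y,H\rangle+\eta_1\|K\odot H\|_1.$$
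Combining them and applying (6) and Lemma 2.4, we obtain
$$\begin{aligned}\Phi(L)-\Phi(L^\star)&\ge\|\mathcal P_\perp H\|_*-\gamma\langle Z,H\rangle+\gamma\eta_1\|K\odot H\|_1\\&\ge\left[1-\gamma\sigma-(\eta+\eta_1C_1)\gamma\sqrt n\right]\|\mathcal P_\perp H\|_*+\gamma\left(\tfrac{\eta_1\kappa}2-\eta\right)\|H\|_1.\end{aligned}$$
By (9), $\gamma\sigma\le1-3\varepsilon/4$ and $\gamma\sqrt n\le1/\sqrt v$. The bracket is therefore at least $\varepsilon/4$, and (10) holds with $c=\eta_1\kappa/4$. ∎

## 3. Sharpness and comparison of the models

In this section, "with high probability" means with probability tending to one as $n\to\infty$. For $0<y\le1$, let
$$\theta(y)=\int_{x_-}^{x_+}\sqrt x\,\frac{\sqrt{(x_+-x)(x-x_-)}}{2\pi yx}\,dx,\qquad x_\pm=(1\pm\sqrt y)^2.$$
This is the mean of $\sqrt x$ under the Marchenko–Pastur law with ratio $y$. That law has mean one, so Jensen's inequality gives $\theta(y)<1$. Direct integration gives $\theta(1)=8/(3\pi)\approx0.849$.

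### 3.1. Failure above the threshold

**Theorem 3.1.** *Fix $\varepsilon>0$. In each of the following cases, with high probability, $L^\star$ is not a local minimizer of (2) for any $\gamma$ in the stated range or any magnitudes of the outliers.*

1. *$p>r$ and $\gamma\sqrt{\rho n}\ge1+\varepsilon$.*
2. *$\beta_{ij}\equiv\beta$, $p-r\to\infty$, and $\gamma\sqrt{vn}\ge1+\varepsilon$.*
3. *$\beta_{ij}\equiv\beta$, $(p-r)/n\to y>0$, and $\gamma\sqrt{vn}\ge\theta(y)+\varepsilon$.*
4. *$\beta=0$, $p=m=n$, $\rho\ge\rho_0(\varepsilon)$ for a suitable $\rho_0(\varepsilon)<1$, and $\gamma\sqrt{\rho n}\ge\frac12+\varepsilon$.*

*Proof.* If $K\odot H=0$, then for all sufficiently small $s>0$,
$$\Phi(L^\star+sH)-\Phi(L^\star)\le s\left(\|H\|_*-\gamma\langle E,H\rangle\right).$$
In each case, we find such an $H$ for which $L^\star+sH$ is feasible and the right side is negative.

For the first statement, let $H$ keep the first row of $E$ and vanish elsewhere. If that row has $d$ outliers, then $\|H\|_*=\sqrt d$ and $\langle E,H\rangle=d$. With high probability, $d=(1+o(1))\rho n$.

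For the next two statements, let $k=p-r$. Let $Z_0$ consist of the first $k$ rows of $E-(\beta/\kappa)K$. Its entries are independent and identically distributed, with mean zero and variance $v$. Let $H$ equal $Z_0+(\beta/\kappa)\mathbf 1\mathbf 1^\top$ on these rows and zero elsewhere. Then $K\odot H=0$ and $\operatorname{rank}(H)\le k$. By the law of large numbers,
$$\langle E,H\rangle=\sum_{i\le k,\,j}\left(E_{ij}^2+\tfrac\beta\kappa E_{ij}\right)=(1+o(1))knv.$$
Moreover, $\|H\|_*\le\|Z_0\|_*+\sqrt{kn}$, and $\sqrt{kn}=o(k\sqrt n)$. The second statement follows from
$$\|Z_0\|_*\le\sqrt k\,\|Z_0\|_F=(1+o(1))k\sqrt{vn}.$$
If $k/n\to y$, the empirical eigenvalue distribution of $Z_0Z_0^\top/(vn)$ converges to the Marchenko–Pastur law [9]. Its first moment is bounded, so the mean of $\sqrt x$ converges as well. Thus $\|Z_0\|_*=(\theta(y)+o(1))k\sqrt{vn}$, which proves the third statement.

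For the last statement, write $E=|E|\odot R$, where $R$ has independent uniform signs and is independent of $|E|$. Fix $\xi>0$. By the Marchenko–Pastur law, there is $a>0$ such that $\sigma_k(R)\ge(2-\xi)\sqrt n$ with high probability for $k=\lfloor an\rfloor$. Form $H_0=\sum_{i\le k}u_iv_i^\top$ from the leading singular vectors of $R$, and set $H=|E|\odot H_0$.

Given $R$, the variables $\langle E,H\rangle$ and $\|H-H_0\|_F^2$ have means $\rho\langle R,H_0\rangle$ and $(1-\rho)k$. Both have variance at most $k$. Since $\|H\|_*\le k+\sqrt n\|H-H_0\|_F$, Chebyshev's inequality gives
$$\frac{\langle E,H\rangle}{\sqrt{\rho n}\,\|H\|_*}\ge\frac{\sqrt\rho\,(2-\xi)}{1+\sqrt{(1-\rho)/a}}-o(1)$$
with high probability. Choose $\xi$ small and then $\rho_0$ close to one, so that the right side exceeds $1/(\frac12+\varepsilon)$. ∎

*Remark.* Large outliers cause global failure even when $p=r$. Take the one-row matrix $H$ above and $S^\star=AE$ with $A>0$. Then
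$$\Phi(AH)-\Phi(L^\star)\le A(\sqrt d-\gamma d)+\gamma\|L^\star\|_1,$$
which is negative for large $A$ if $\gamma\sqrt d>1$. Without the nuclear norm, the same comparison shows failure for every $p$ whenever $d\ge1$ and $A$ is large.

Theorems 2.5 and 3.1 together give the threshold.

**Corollary 3.2.** *Suppose that $\nu\log n\to0$, $\sqrt n\|UV^\top\|_\infty\to0$, and $r\le p=o(n)$. Let $\gamma=g/\sqrt{vn}$ for a fixed $g>0$. The following hold with high probability.*

1. *If $g<1$, then $L^\star$ is the unique solution of (2).*
2. *If $g>1$, then $L^\star$ is not a local minimizer, provided that either $\beta=0$ and $p>r$, or $\beta_{ij}\equiv\beta$ and $p-r\to\infty$.*

For square matrices, the assumptions on $L^\star$ follow from the incoherence conditions of [2] with parameter $\mu_0$ whenever $\mu_0r\log n=o(n)$. The third statement of Theorem 3.1 shows that the condition $p=o(n)$ cannot be relaxed to a fixed positive fraction of $n$.

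### 3.2. Comparison with principal component pursuit

**Connection to [2].** Since $v<\rho+\kappa\le1$, the classical weight $\gamma=1/\sqrt n$ is always below the threshold. Consider fully observed square matrices satisfying the assumptions of Corollary 3.2. With this weight, Corollary 3.2 and Theorem 3.1 with $p=n$ give the following.

| Signs of the outliers | Model (2) succeeds | PCP fails |
|---|---|---|
| symmetric | every $\rho<1$ | $0.721\le\rho<1$ |
| all positive | every $\rho<1/2$ | $0.419\le\rho<1/2$ |

For these matrices, PCP can be repaired by lowering the weight. Indeed, in the proof of Theorem 2.5 we may replace (6) by
$$\langle Z,H\rangle\le\|Z\|\|\mathcal P_\perp H\|_*+\|\mathcal P_TZ\|_\infty\|H\|_1$$
and use the known high-probability bound $\|Z\|\le2\sigma+o(\sqrt n)$ [8]. This shows that PCP succeeds for $g<1/2$. The factor of two in the last statement of Theorem 3.1 is therefore the largest possible.

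For more concentrated matrices, no change of weight helps.

**Corollary 3.3.** *Let $m=n$, $\beta=0$, and $\kappa=1-\rho$. Let $L^\star$ equal one on a $k\times k$ block and zero elsewhere, where $k=\lfloor x\sqrt n\rfloor$ and*
$$\frac{\sqrt\rho}{1-\rho}<x<\frac{3\pi}8\cdot\frac{\sqrt\rho}{1-\rho}.$$
*There are $\delta>0$ and a choice of $\gamma$ such that, with high probability, $L^\star$ is the unique solution of (2) for all $1\le p\le\delta n$. With high probability, $L^\star$ solves (1) for no $\gamma>0$.*

*Proof.* Here $\nu=\|UV^\top\|_\infty=1/k$. Since $x>\sqrt\rho/\kappa$, the interval (9) is nonempty for small $\varepsilon$ and large $n$. Theorem 2.5 gives the first claim.

Choose $g$ with $8/(3\pi)<g<\sqrt\rho/(\kappa x)$. Theorem 3.1 with $p=n$ rules out all $\gamma\ge g/\sqrt{\rho n}$. For smaller weights, shrink the block. For small $s>0$,
$$\Phi((1-s)L^\star)-\Phi(L^\star)=s\Big(-k+\gamma\sum_{\text{block}}(K_{ij}+E_{ij})\Big).$$
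With high probability, the sum is $(1+o(1))\kappa k^2$. Since $g\kappa x/\sqrt\rho<1$, the difference is negative for all $\gamma\le g/\sqrt{\rho n}$. ∎

When the outliers are large, the remark above also applies to these matrices. Thus (2) recovers them, and removing either the nuclear norm or the rank bound destroys recovery.

### 3.3. Noisy data

Now let $D=\mathcal A(L^\star)+S^\star+N$, where $N$ is arbitrary. Eliminating $S$ from (3), as in [12], leaves
$$F(L)=\sum_{i,j}f_\lambda\big((D-\mathcal A(L))_{ij}\big)+\mu\|L\|_*,\qquad f_\lambda(x)=\min_s\left\{\tfrac12(x-s)^2+\lambda|s|\right\}.$$

**Theorem 3.4.** *Let $\gamma=\lambda/\mu$.*

1. *Under the assumptions and on the event of Theorem 2.5, every $L$ with $\operatorname{rank}(L)\le\delta n$ and $F(L)\le F(L^\star)$ satisfies*
$$\frac{\|L-L^\star\|_1}{mn}\le\frac1c\left(\frac{2\|N\|_1}{mn}+\frac\lambda2\right).$$
*This includes every solution of (3) with $r\le p\le\delta n$.*
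2. *Suppose that some row or column has $d>(\mu/\lambda)^2$ outliers. Fix $L^\star$, $N$, and the labels, and let $S^\star=AE$. For every $p\ge1$, every solution $L_A$ of (3) satisfies*
$$\|L_A-L^\star\|_1\ge A\left(d-\frac\mu\lambda\sqrt d\right)-O(1)\qquad(A\to\infty).$$

*Proof.* The function $f_\lambda$ is $\lambda$-Lipschitz and satisfies $\lambda|x|-\lambda^2/2\le f_\lambda(x)\le\lambda|x|$. With $\Phi$ defined from the noiseless data, these bounds give
$$F(L)-F(L^\star)\ge\mu\big(\Phi(L)-\Phi(L^\star)\big)-2\lambda\|N\|_1-\lambda^2mn/2.$$
The first statement follows from (10).

For the second, let $H$ keep the given row or column of $E$. The matrix $AH$ is feasible, so
$$\lambda\|L_A\|_1\ge F(0)-F(L_A)\ge F(0)-F(AH)=A(\lambda d-\mu\sqrt d)+O(1).\qquad∎$$

**Connection to [12].** Table 1 of [12] uses $n=500$, $\mu=0.6$, and $\lambda=0.04$, so $(\mu/\lambda)^2=225$. With 20% outliers, a row has about 100 of them, and $\gamma\sqrt{vn}<0.75$ for any bias of the signs. With 40% outliers, the count has mean 200 and standard deviation about 11. About ten of the 1000 rows and columns are then expected to exceed 225.

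For $r=25$, the reported relative error rises from 0.0075 to between 0.06 and 0.10 across these two settings. In the second setting, the run with the smaller objective has the larger error. Both observations are consistent with the threshold, although our asymptotic recovery theorem does not certify success at $n=500$.

## 4. Concluding remarks

The rank bound does more than reduce the cost of RPCA. For symmetric signs and $p=o(n)$, the most harmful perturbation is asymptotically no worse than fitting the outliers of one row. The threshold is therefore the same throughout this range of $p$, and it lies strictly beyond the threshold of the convex model for square matrices. Three questions remain.

### 4.1. Other rank bounds

For identically distributed biased signs and bounded $p-r\ge1$, our results only place the threshold between $1/\sqrt{vn}$ and $1/\sqrt{\rho n}$. When $p-r$ is proportional to $n$, we show that the threshold decreases but do not determine it.

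### 4.2. Vanishing fractions of outliers

Our constants depend on $\rho$, and we have not optimized $\delta$. Treating $\rho\to0$ by this method would require a version of Lemma 2.2 that accounts for the variance of the entries.

### 4.3. Algorithms

The forward-backward method of [12], with the stepsizes analyzed there, does not increase the objective. Once that objective is at most $F(L^\star)$, all later iterates satisfy the error bound in Theorem 3.4. We do not know whether the method reaches this level from its standard initialization for weights at which PCP fails.
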